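\documentclass[a4paper,10pt]{amsart}
\usepackage{enumerate,amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dD}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ot}{\otimes}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\title[The Skorokhod integral beyond UMD spaces]{Korn's inequality and the Skorokhod integral beyond UMD spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

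\begin{document}

\begin{abstract}
We characterise the Banach spaces $E$ for which the divergence operator, or Skorokhod integral, is bounded from $\dD^{1,p}(\Omega;\g(H,E))$ into $L^p(\Omega;E)$, where $\dim H=\infty$ and $1<p<\infty$. They are the spaces in which Korn's inequality for the trace-free gradient holds in some finite dimension $N\geq2$. For $N=2$ this inequality is equivalent to the UMD property. We construct a space which satisfies it for $N=3$ and is not UMD. Thus UMD is not necessary for the continuity of the Skorokhod integral. Superreflexivity is necessary, and martingale type $2$ is not sufficient. As an application we determine which of the one-sided Meyer inequalities characterise UMD. The answer depends on the parity of the order.
\end{abstract}

\maketitle

\section{Introduction}

The divergence operator $\delta$ is the adjoint of the Malliavin derivative $D$. Its continuity on Gaussian Sobolev spaces is the estimate behind the integration by parts formulas of Malliavin calculus. For white noise $\delta$ is the Skorokhod integral, and the same estimate is the basis of anticipating stochastic calculus \cite{Nu06}.

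For random variables with values in a Banach space this theory has been built on the UMD property. Pisier \cite{Pi88} extended Meyer's inequalities to UMD spaces. Maas obtained their higher order versions and deduced that $\delta$ is continuous \cite[Theorem 6.8, Proposition 6.9]{Ma}. The resulting Skorokhod integral was developed in \cite{MvN,PV}. In the scalar case the optimal growth of its norm as $p\to\infty$ has recently been found in \cite{CCLZ}.

There are good reasons to expect that UMD is the natural limit of this theory. It is necessary for two-sided estimates of It\^o integrals \cite{Ga86,vNVW}, for the Gaussian Riesz transforms \cite{HTV}, and for the $H^\infty$-calculus of the Ornstein-Uhlenbeck operator \cite{vN1}. It is also necessary for large classes of multiplier estimates \cite{GMS} and of inequalities between partial derivatives \cite{CH}. On the other hand, Garling's one-sided martingale inequalities are strictly weaker than UMD \cite{Ga90,vN2}. To our knowledge it has not been decided on which side the continuity of $\delta$ lies. In finite dimensions the principal part of $\delta u$ is dominated pointwise by $Du$, so the question concerns uniformity in the dimension.

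In this paper we identify the class of spaces in which $\delta$ is continuous, and show that it is strictly larger than the UMD class. Let $E$ be a Banach space and $1<p<\infty$, and consider an isonormal process over an infinite dimensional Hilbert space $H$. The estimate in question is
\begin{equation}\label{eq:main}
 \|\delta u\|_{L^p(\Omega;E)}\lesssim \|u\|_{L^p(\Omega;\g(H,E))}+\|Du\|_{L^p(\Omega;\g^2(H,E))}.
\end{equation}
Theorem \ref{thm:char} says that \eqref{eq:main} holds if and only if, in some dimension $N\geq 2$, compactly supported smooth fields $v:\R^N\to E^N$ satisfy the Korn inequality
\begin{equation}\label{eq:kornintro}
 \|\dv v\|_{L^p(\R^N;E)}\lesssim \big\|\nabla v-\tfrac1N(\dv v)I\big\|_{L^p(\R^N;E^{N\times N})}.
\end{equation}
This condition does not depend on $p$, as we show in Section \ref{sec:korn}. The theorem contains a dichotomy: the norm of $\delta$ in $n$ Gaussian variables either stays bounded or is at least $\sqrt n$ for every $n$. To pass from one fixed dimension to all dimensions we use a version of Pisier's rotation method with $N$ parameters, together with decoupling in the second chaos.

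In Theorem \ref{thm:nec} we deduce that \eqref{eq:main} forces $E$ to be superreflexive. Spaces of martingale type $2$ carry an It\^o integral \cite{survey}, and one might hope that they carry a Skorokhod integral as well. Example \ref{ex:type2} shows that \eqref{eq:main} can fail in such a space, even if the $\g$-norms are replaced by the larger $\ell^2$-norms of the coordinates.

For $N=2$ the inequality \eqref{eq:kornintro} is equivalent to UMD. In Theorem \ref{thm:example} we construct a space which satisfies \eqref{eq:kornintro} with $N=3$, hence \eqref{eq:main} for all $1<p<\infty$, and which is not UMD. Like Kalton's non-UMD space in \cite{Ka92}, it is a twisted sum of Hilbert spaces.

Section \ref{sec:meyer} deals with Meyer's inequalities for the Ornstein-Uhlenbeck operator $L$. By Theorem \ref{thm:meyer}, the estimate
\[
 \|(-L)^{n/2}F\|_p\lesssim\|F\|_p+\|D^nF\|_p
\]
characterises UMD if and only if $n$ is odd. The opposite estimate characterises UMD for every $n\geq1$.

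\section{Preliminaries}\label{sec:prel}

Banach spaces are real and $E\neq\{0\}$. We refer to \cite{HNVW} for standard facts on type, cotype and the UMD property. A dyadic martingale is a martingale for the filtration generated by a sequence of independent symmetric signs. We write $\lesssim$ for an inequality up to a constant which does not depend on the functions involved.

\subsection{The operators $D$ and $\delta$}
We follow \cite{Ma}. Let $W$ be an isonormal process over a separable infinite dimensional Hilbert space $H$ with orthonormal basis $(h_j)$, and put $\g_j=W(h_j)$. Finite arrays in $E$ are identified with elements of the iterated spaces $\g^m(H,E)$ of $\g$-radonifying operators. If $(g_i)$ and $(g_j')$ are independent standard Gaussian sequences, then
\[
 \|(x_i)\|_{\g}^2=\E\Big\|\sum_i g_ix_i\Big\|^2,\qquad
 \|(x_{ij})\|_{\g^2}^2=\E\Big\|\sum_{i,j}g_ig_j'x_{ij}\Big\|^2,
\]
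and similarly for $m>2$. By the Kahane-Khintchine inequalities, other moments give equivalent norms.

Let $\calS(E)$ be the space of random variables $f(\g_1,\dots,\g_n)$, where $f$ is smooth, takes values in a finite dimensional subspace of $E$, and has polynomially bounded derivatives of all orders. The norm of $\dD^{k,p}(\Omega;E)$ is given by
\[
 \|F\|_{k,p}^p=\|F\|_p^p+\sum_{j=1}^k\|D^jF\|_{L^p(\Omega;\g^j(H,E))}^p .
\]
A \emph{smooth field in $n$ variables} is a sum $u=\sum_{i\leq n}h_i\ot u_i$, where the $u_i\in\calS(E)$ depend on $\g_1,\dots,\g_n$ only. For such a field
\[
 Du=(\partial_ju_i)_{i,j},\qquad \delta u=\sum_{i\leq n}(\g_iu_i-\partial_iu_i).
\]
Let $\Delta_{n,p}(E)$ be the least constant in $\|\delta u\|_p\leq\Delta_{n,p}(E)\|u\|_{1,p}$ for these fields. Smooth fields are dense in $\dD^{1,p}(\Omega;\g(H,E))$ and $\delta$ is closed. Hence $\delta$ is bounded from this space into $L^p(\Omega;E)$ if and only if $\sup_n\Delta_{n,p}(E)<\infty$.

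\subsection{Decoupling and transference}
The following decoupling inequality is classical (see \cite{dlPG}).

\begin{lem}\label{lem:dec}
Let $\xi,\eta$ be jointly Gaussian standard vectors in $\R^n$ with $\E\xi_k\eta_l=c\,\delta_{kl}$. For $1\leq p<\infty$ and $x_{kl}\in E$,
\[
 \Big\|\sum_{k,l}(\xi_k\eta_l-c\,\delta_{kl})x_{kl}\Big\|_p\lesssim_p\|(x_{kl})\|_{\g^2}.
\]
\end{lem}

\begin{proof}
By Jensen's inequality we may replace $c\,\delta_{kl}$ by $\xi_k'\eta_l'$, where $(\xi',\eta')$ is an independent copy of $(\xi,\eta)$. Now
\[
 \xi\ot\eta-\xi'\ot\eta'=\frac{\xi+\xi'}{\sqrt2}\ot\frac{\eta-\eta'}{\sqrt2}+\frac{\xi-\xi'}{\sqrt2}\ot\frac{\eta+\eta'}{\sqrt2},
\]
and in each product the two factors are independent standard vectors.
\end{proof}

We give $E^N$ and $E^{N\times N}$ the $\ell^2$-norm of the entries. A \emph{test field} is an element $v$ of $C_c^\infty(\R^N)\ot E^N$, and $\nabla v=(\partial_jv_i)_{i,j}$. Put $\T=\R/\Z$. The second part of the next lemma is Bourgain's transference argument \cite{Bo83}.

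\begin{lem}\label{lem:transf}
Let $1\leq p<\infty$ and let $\nu$ be a continuous seminorm on $E^{N\times N}$. Suppose that $\|\dv v\|_p\leq\|\nu(\nabla v)\|_p$ for all test fields. Then $\|\tr M\|_p\leq\|\nu(M)\|_p$ in each of the following cases.
\begin{enumerate}[(i)]
\item $M=(\nabla w)\Lambda$, where $w:\T^m\to E^N$ is a trigonometric polynomial and $\Lambda:\R^N\to\R^m$ is linear.
\item $M=\sum_{k\leq m}d_k\,e_{i(k)}\ot e_{i(k)}$, where $(d_k)$ is an $E$-valued dyadic martingale difference sequence and $i(k)\in\{1,\dots,N\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Take $v(y)=\chi(y/t)w(\theta+\Lambda y)$ with $0\neq\chi\in C_c^\infty(\R^N)$. Integrate the $p$-th power of the inequality over $\theta\in\T^m$, divide by $t^N$, and let $t\to\infty$.

(ii) Realise $d_k$ on $\T^m$ as a function of $\theta_1,\dots,\theta_k$ with mean zero in $\theta_k$. After approximation by Fej\'er means, $d_k=\partial_k\varphi_k$ for a trigonometric polynomial $\varphi_k(\theta_1,\dots,\theta_k)$. Take $w=\sum_k\lambda^{-k}\varphi_ke_{i(k)}$ and $(\Lambda y)_k=\lambda^ky_{i(k)}$. Then $(\nabla w)\Lambda\to M$ uniformly as $\lambda\to\infty$.
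\end{proof}

\section{Korn's inequality in Banach spaces}\label{sec:korn}

Write $M^\circ=M-\frac1N(\tr M)I$ for the trace-free part of an $N\times N$ matrix. For $N\geq2$ and $1<p<\infty$ we say that $E$ satisfies $(K_{N,p})$ if
\[
 \|\dv v\|_p\lesssim\|(\nabla v)^\circ\|_p
\]
for all test fields $v$ on $\R^N$. By mollification the inequality then holds for compactly supported Lipschitz fields with finite dimensional range.

\begin{prop}\label{prop:p}
If $E$ satisfies $(K_{N,q})$ for some $1<q<\infty$, then it satisfies $(K_{N,p})$ for all $1<p<\infty$.
\end{prop}

\begin{proof}
We adapt the usual sharp function and Lipschitz truncation arguments. Let $v$ be a test field, $f=\frac1N\dv v$ and $g=(\nabla v)^\circ$. For $i\neq j$ we have $\partial_jf=\partial_ig_{ij}-\partial_jg_{ii}$. Thus every second derivative of $v$ is a linear combination of first derivatives of $g$.

Let $\phi$ be a radial mollifier supported in the unit ball, and $\phi_r=r^{-N}\phi(\cdot/r)$. Then $-x\phi=\nabla\psi$ for a smooth $\psi$ supported in the unit ball, and $\partial_r(\phi_r*v)=r\,\psi_r*\Delta v$. Moving one derivative onto the kernels, we obtain
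\begin{equation}\label{eq:moll}
 \|\partial_r(\phi_r*v)(x)\|+r\|\nabla(\phi_r*f)(x)\|\lesssim r^{-N}\int_{B(x,r)}\|g\|.
\end{equation}
Let $\mathcal M$ denote the uncentred Hardy-Littlewood maximal operator.

Suppose that $p>q$. Let $B$ be a ball of radius $r$, and let $\chi\in C_c^\infty(2B)$ satisfy $0\leq\chi\leq1$, $\chi=1$ on $B$ and $|\nabla\chi|\lesssim1/r$. By \eqref{eq:moll} we have $\|v-\phi_r*v\|_{L^q(2B)}\lesssim r\|g\|_{L^q(3B)}$. Applying $(K_{N,q})$ to $\chi(v-\phi_r*v)$ gives
\[
 \|f-\phi_r*f\|_{L^q(B)}\lesssim\|g\|_{L^q(3B)}.
\]
By \eqref{eq:moll} again, the oscillation of $\phi_r*f$ on $B$ is at most a constant times the average of $\|g\|$ over $3B$. Hence the sharp maximal function of $\|f\|$ is dominated by a multiple of $(\mathcal M\|g\|^q)^{1/q}$. The Fefferman-Stein inequality \cite[Chapter IV]{St} gives $\|f\|_p\lesssim\|g\|_p$.

Suppose that $p<q$. For $\lambda>0$ let $O=\{\mathcal M\|g\|>\lambda\}$, a bounded open set. Put $r(x)=\operatorname{dist}(x,O^c)$ and
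\[
 w(x)=\int\phi(y)\,v(x-r(x)y)\,dy .
\]
This is a compactly supported Lipschitz field. It equals $v$ on $O^c$, so $\nabla w=\nabla v$ almost everywhere on $O^c$. Almost everywhere on $O$ we have, with $r=r(x)$,
\[
 (\nabla w)^\circ=\phi_r*g+\big(\partial_r(\phi_r*v)\ot\nabla r\big)^\circ .
\]
Since $B(x,2r)$ meets $O^c$, this has norm $\lesssim\lambda$ by \eqref{eq:moll}. Applying $(K_{N,q})$ to $w$ we find
\[
 |\{\|f\|>\lambda\}|\leq|O|+\lambda^{-q}\int_{O^c}\|f\|^q\lesssim\lambda^{-q}\int\min\{\mathcal M\|g\|,\lambda\}^q .
\]
Integration against $\lambda^{p-1}d\lambda$ yields $\|f\|_p\lesssim\|\mathcal M\|g\|\|_p\lesssim\|g\|_p$.
\end{proof}

From now on we simply write $(K_N)$.

\begin{rem}\label{rem:K2}
Property $(K_2)$ is equivalent to UMD (compare \cite{GMS}). Indeed, in the notation above $(N-1)\Delta f=\sum_{i,j}\partial_i\partial_jg_{ij}$. In a UMD space the Riesz transforms are bounded, so $(K_N)$ holds for all $N$. Conversely, Lemma \ref{lem:transf}(ii) with $N=2$ gives $\|\sum d_k\|_p\lesssim\|\sum\pm d_k\|_p$ for all dyadic martingales and all signs.
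\end{rem}

\begin{prop}\label{prop:type}
If $E$ satisfies $(K_N)$ for some $N\geq2$, then $E$ has nontrivial type.
\end{prop}

\begin{proof}
Otherwise $E$ contains the spaces $\ell^1_n$ uniformly. Then $L^1(\T^N)$ is finitely representable in $E$ and satisfies $(K_N)$. Let $\varphi$ be a real trigonometric polynomial. Apply Lemma \ref{lem:transf}(i), with $\Lambda$ the identity, to $w(\theta)=\nabla\varphi(\theta+\cdot)$. All norms involved are independent of $\theta$, and we get
\[
 \|\Delta\varphi\|_1\lesssim\sum_{i,j}\big\|(\partial_i\partial_j-\tfrac1N\delta_{ij}\Delta)\varphi\big\|_1 .
\]
By approximation and scaling this extends to $\varphi\in C_c^\infty(\R^N)$. Ornstein's theorem \cite{Or} states that such an $L^1$-inequality, between homogeneous constant coefficient operators of the same order, forces the operator on the left to lie in the linear span of those on the right. Here the symbols on the right are harmonic polynomials and $|\xi|^2$ is not, a contradiction.
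\end{proof}

\section{The divergence operator}\label{sec:div}

\begin{thm}\label{thm:char}
For a Banach space $E$ the following are equivalent.
\begin{enumerate}[(i)]
\item For all $1<p<\infty$, $\delta$ is bounded from $\dD^{1,p}(\Omega;\g(H,E))$ into $L^p(\Omega;E)$.
\item The same holds for some $1<p<\infty$.
\item $\Delta_{N,p}(E)<\sqrt N$ for some $N\geq1$ and some $1<p<\infty$.
\item There are $1<p,r<\infty$ such that all smooth fields, in any number of variables, satisfy
\[
 \|\delta u\|_p\lesssim\Big\|\Big(\sum_i\|u_i\|^r+\sum_{i,j}\|\partial_ju_i\|^r\Big)^{1/r}\Big\|_p .
\]
\item $E$ satisfies $(K_N)$ for some $N\geq2$.
\end{enumerate}
\end{thm}

\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are clear.

(iii)$\Rightarrow$(v). For a test field $v$ on $\R^N$, apply the definition of $\Delta_{N,p}(E)$ to $u(x)=t^{-1}v(tx)$. Multiply by $t^{N/p}$ and let $t\to\infty$. The Gaussian density becomes constant and the terms of order zero vanish, so that
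\begin{equation}\label{eq:flat}
 \|\dv v\|_p\leq\Delta_{N,p}(E)\,\big\|\,\|\nabla v\|_{\g^2}\big\|_p .
\end{equation}
For $x\in E$ the matrix $xI$ has $\g^2$-norm $\sqrt N\|x\|$. Therefore
\[
 \|\nabla v\|_{\g^2}\leq N^{-1/2}\|\dv v\|+\|(\nabla v)^\circ\|_{\g^2}.
\]
By (iii) the first term can be absorbed in the left side of \eqref{eq:flat}. The resulting inequality is impossible for $N=1$, and for $N\geq2$ it is $(K_{N,p})$.

(iv)$\Rightarrow$(v). The same scaling gives \eqref{eq:flat} with the $\ell^r$-norm of the entries and a constant independent of $N$. The factor $N^{-1/2}$ is replaced by $N^{1/r-1}$, and absorption is possible for large $N$.

(v)$\Rightarrow$(i). Fix $p$. By Proposition \ref{prop:p}, $(K_{N,p})$ holds. Let $u$ be a smooth field in $n$ variables, regarded as a function on $\R^n$. For $x,a,b\in\R^n$ write
\[
 u(x)[b]=\sum_kb_ku_k(x),\qquad Du(x)[a,b]=\sum_{k,l}a_lb_k\,\partial_lu_k(x).
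\]
Let $G_0,\dots,G_N$ be independent standard Gaussian vectors in $\R^n$. For $y\in\R^N$ put $\rho=(1+|y|^2)^{1/2}$ and
\[
 X=\rho^{-1}\Big(G_0+\sum_{i=1}^Ny_iG_i\Big),\qquad Y_i=G_i-y_iG_0,\qquad Z=G_0-\rho^{-1}X .
\]
Then $\partial_jX=\rho^{-1}G_j-\rho^{-2}y_jX$. Computing covariances for fixed $y$, we see that $X$ is standard Gaussian and independent of the family consisting of $Z$, the $Y_i$ and the $\partial_jX$. Moreover, the cross-covariance of $\partial_jX$ and $Y_i$ is $\rho^{-1}\delta_{ij}$ times the identity.

Define a random field on $\R^N$ by $v_i(y)=u(X)[Y_i]$. Then
\[
 \partial_jv_i=Du(X)[\partial_jX,Y_i]-\delta_{ij}u(X)[G_0]=-\delta_{ij}\rho^{-1}(\delta u)(X)+R_{ij},
\]
where
\[
 R_{ij}=\Big(Du(X)[\partial_jX,Y_i]-\delta_{ij}\rho^{-1}\tr Du(X)\Big)-\delta_{ij}u(X)[Z].
\]
For $|y|\leq1$ the coordinates of all these Gaussian vectors have variance at most $2$. Conditioning on $X$, Lemma \ref{lem:dec} and the Kahane-Khintchine inequalities give
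\begin{equation}\label{eq:rem}
 \|R_{ij}(y)\|_p+\|v_i(y)\|_p\lesssim_p\|u\|_{1,p},\qquad|y|\leq1 .
\end{equation}
Fix a nonzero smooth function $\chi$ supported in the unit ball. We have
\begin{align*}
 \dv(\chi v)&=-N\chi\rho^{-1}(\delta u)(X)+\tr(\chi R+v\ot\nabla\chi),\\
 (\nabla(\chi v))^\circ&=(\chi R+v\ot\nabla\chi)^\circ .
\end{align*}
Apply $(K_{N,p})$ to $\chi v$ at each sample point, and take expectations of the $p$-th powers. Since $X$ is standard Gaussian for every $y$, \eqref{eq:rem} yields
\[
 \|\chi/\rho\|_{L^p(\R^N)}\,\|\delta u\|_p\lesssim\|u\|_{1,p},
\]
with a constant independent of $n$.

(v)$\Rightarrow$(iv). By Proposition \ref{prop:type}, $E$ and hence $\g(H,E)$ have type $r$ for some $1<r\leq2$. The norms of $\g(H,E)$ and $\g^2(H,E)$ are then dominated by the $\ell^r$-norms of the coordinates, and (iv) follows from (i).
\end{proof}

Together with Remark \ref{rem:K2} this recovers \cite[Proposition 6.9]{Ma} without the use of Meyer's inequalities. We next record two necessary conditions. The first one is the dyadic form of Garling's property UMD$^-$ \cite{Ga90}.

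\begin{thm}\label{thm:nec}
Let $E$ satisfy the conditions of Theorem \ref{thm:char} and let $1<p<\infty$. For every finite dyadic martingale difference sequence $(d_k)$ in $E$ and an independent Rademacher sequence $(\epsilon_k)$,
\begin{equation}\label{eq:umdminus}
 \Big\|\sum_kd_k\Big\|_p\lesssim_{p,E}\Big\|\sum_k\epsilon_kd_k\Big\|_p .
\end{equation}
Moreover, $E$ is superreflexive.
\end{thm}

\begin{proof}
The constants in \eqref{eq:flat} are bounded in $N$. Lemma \ref{lem:transf}(ii) with $i(k)=k$ therefore gives $\|\sum d_k\|_p\lesssim\|\sum g_kg_k'd_k\|_p$. By Proposition \ref{prop:type}, $E$ has some type $r>1$ and hence finite cotype. Thus Gaussian sums in $E$ are dominated by Rademacher sums. Using this twice we obtain \eqref{eq:umdminus}. With $p=r$ it follows that $\E\|\sum d_k\|^r\lesssim\sum\E\|d_k\|^r$ for dyadic martingales. By Pisier's renorming theorem \cite{Pi75}, this implies superreflexivity.
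\end{proof}

\begin{ex}\label{ex:type2}
There is a Banach lattice of martingale type $2$ which fails the conditions of Theorem \ref{thm:char}. In particular it fails (iv) with $p=r=2$, the estimate familiar from Hilbert spaces. We use an iterated sum in the spirit of \cite{Bo83,Qiu}. Let
\[
 X_0=\{0\},\qquad X_{n+1}=(\R\oplus_4X_n)\oplus_2X_n,\qquad X=\Big(\bigoplus_nX_n\Big)_{\ell^2}.
\]
The lattice $X$ is $2$-convex and $4$-concave with constants $1$. Hence it is $2$-smooth \cite[Theorem 1.f.1]{LT} and has martingale type $2$.

Index the coordinates of $X_n$ by the words of length less than $n$ in the letters $+,-$, where $+$ leads into the first of the two copies in the recursion. Let $\sigma_0,\dots,\sigma_{n-1}$ be letters and $v_k=(\sigma_0,\dots,\sigma_{k-1})$. Induction along the branch shows that
\[
 \sum_{\sigma_k=-}x_k^2\leq\Big\|\sum_{k<n}x_ke_{v_k}\Big\|^2\leq\sum_{\sigma_k=-}x_k^2+\Big(\sum_{\sigma_k=+}x_k^4\Big)^{1/2}.
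\]
Take independent signs $r_{k,l}$ for $0\leq k<n$ and $1\leq l\leq m$, in lexicographic order. Let $\sigma_k=-$ precisely when $r_{k,1}=\dots=r_{k,m}=1$. Then $d_{k,l}=r_{k,l}e_{v_k}$ are dyadic martingale differences, and
\[
 \E\Big\|\sum d_{k,l}\Big\|^2\geq n2^{-m}m^2,\qquad
 \E\Big\|\sum\epsilon_{k,l}d_{k,l}\Big\|^2\leq n2^{-m}m+m^2\sqrt n .
\]
Letting $n\to\infty$ and then $m\to\infty$, we see that \eqref{eq:umdminus} fails.
\end{ex}

\section{A space without the UMD property}\label{sec:example}

A twisted Hilbert space is a Banach space with a closed subspace such that both the subspace and the quotient are isomorphic to Hilbert spaces.

\begin{thm}\label{thm:example}
There is a separable twisted Hilbert space $E$ which satisfies $(K_3)$ and is not UMD. In particular, $\delta$ is bounded from $\dD^{1,p}(\Omega;\g(H,E))$ into $L^p(\Omega;E)$ for all $1<p<\infty$.
\end{thm}

As in \cite{KP,Ka92}, the norm will be equivalent to $\|y-\Phi(x)\|+\|x\|$, where $\Phi$ multiplies $x$ coordinatewise by bounded factors $b^1_x,\dots,b^J_x$. Along a suitable martingale these factors anticipate the future, which destroys UMD. For Korn's inequality in dimension $3$, however, a factor is harmless unless it moves at the same time as the martingale it multiplies (Lemma \ref{lem:single}). We arrange that different factors move at essentially different times (Lemma \ref{lem:sep}), so that most of them are harmless.

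In this section all implied constants are absolute unless indicated otherwise. Without a subscript, $\|\cdot\|$ is a Euclidean norm, and $\|\cdot\|_2$ is the corresponding $L^2$-norm. We write $|M|$ for the Frobenius norm of a scalar matrix.

\subsection{Gradient martingales}
Fix an integer $\ell\geq1$. Divide $\T^3=[0,1)^3$ into cubes of side $2^{-\ell}$, and divide each cube into six simplices according to the order of its local coordinates. This gives $R=6\cdot8^\ell$ simplices of equal volume. Let $\calV$ be the space of gradients of continuous maps $\T^3\to\R^3$ which are affine on each simplex.

Let $\theta_1,\theta_2,\dots$ be independent and uniform on $\T^3$, and let $\F_m$ record which simplices contain $\theta_1,\dots,\theta_m$. We write $\E_m$ and $\Var_m$ for conditional expectation and variance, $A_m=\E_mA$, and $d_mA=A_m-A_{m-1}$. A random variable is \emph{simple} if it is $\F_m$-measurable for some $m$. Each atom of $\F_{m-1}$ splits into $R$ equal atoms, so
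\begin{equation}\label{eq:reg}
 |d_mA|^2\leq R\,\E_{m-1}|d_mA|^2 .
\end{equation}
Let $X$ be a finite dimensional space. A \emph{gradient martingale over $X$} is a simple $X^{3\times3}$-valued random variable $A$ with $A_0=0$ such that, on each atom of $\F_{m-1}$, we have $d_mA=U(\theta_m)$ for some $U\in\calV\ot X$.

The next lemma uses a random choice of grid, a device taken from \cite{NTV}.

\begin{lem}\label{lem:discr}
For every $\eta>0$ there is an $\ell$ with the following property. If $X$ is a finite dimensional Hilbert space and $v:\T^3\to X^3$ is smooth, then there are a random variable $U$ with the same law as $\nabla v$ and a gradient martingale $A$ over $X$ such that $\|U-A\|_2\leq\eta\|U\|_2$.
\end{lem}

\begin{proof}
The point $x=\sum_m2^{-m\ell}\lfloor2^\ell\theta_m\rfloor$ is uniform on $\T^3$. Hence for $0\leq k<\ell$ and $z\in\T^3$ the random variable $U^{k,z}=\nabla v(2^kx+z)$ has the required law. Its Fourier expansion is
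\[
 U^{k,z}=\sum_{\xi\in\Z^3\setminus\{0\}}e^{2\pi i\xi\cdot z}U_{k,\xi},\qquad
 U_{k,\xi}=e^{2\pi i2^k\xi\cdot x}\,a_\xi\ot\frac{\xi}{|\xi|},
\]
with $\sum\|a_\xi\|^2=\|\nabla v\|_2^2$. Let $\Pi$ be the complexified orthogonal projection in $L^2$ onto the orthogonal complement of the gradient martingales. Then
\[
 \int_{\T^3}\|\Pi U^{k,z}\|_2^2\,dz=\sum_\xi\|\Pi U_{k,\xi}\|_2^2 .
\]

Choose $\chi\in C_c^\infty((0,1)^3)$ with $\|1-\chi\|_2\leq\eta/4$, and let $t$ be a positive integer. Given $\xi$ and $k$, choose $m\geq1$ such that $\zeta=2^{k-(m-1)\ell}\xi$ satisfies $1\leq|\zeta|<2^\ell$. For fixed $\xi$, all but at most $2t$ values of $k$ give $2^t\leq|\zeta|<2^{\ell-t}$. Consider such a $k$. Up to an error $O(2^{-\ell})$, the vector $2^{(m-1)\ell}x-\theta_m$ is $\F_{m-1}$-measurable. Therefore
\[
 e^{2\pi i2^k\xi\cdot x}=c\,e^{2\pi i\zeta\cdot\theta_m}+O(2^{-t}),
\]
where $c$ is $\F_{m-1}$-measurable and $|c|=1$.

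The function $\chi(\theta)e^{2\pi i\zeta\cdot\theta}/(2\pi i|\zeta|)$ is smooth on $\T^3$, with second derivatives $O_\chi(|\zeta|)$. Its piecewise affine interpolant $w$ thus satisfies
\[
 \nabla w(\theta)=\chi(\theta)e^{2\pi i\zeta\cdot\theta}\,\xi/|\xi|+O_\chi(2^{-t}).
\]
Since $\Pi$ annihilates $c\,a_\xi\ot\nabla w(\theta_m)$, we obtain $\|\Pi U_{k,\xi}\|_2\leq\frac\eta2\|a_\xi\|$ if $t$ is large in terms of $\eta$. The average of $\|\Pi U^{k,z}\|_2^2$ over $k$ and $z$ is therefore at most $(\eta^2/4+2t/\ell)\|\nabla v\|_2^2$. Take $\ell\geq8t/\eta^2$.
\end{proof}

Below, $\kappa=(\kappa_m)_{m\geq1}$ and $\alpha=(\alpha_m)_{m\geq1}$ denote nonnegative predictable sequences with finitely many nonzero terms. We put
\[
 \Gamma(\kappa,\alpha)=\sum_m\kappa_m\alpha_m,\qquad a_m=\Big(\sum_{l\leq m}\alpha_l^2\Big)^{1/2},\qquad a=\sup_ma_m .
\]
We call $\kappa$ a \emph{$c$-Carleson} sequence if $\E_{l-1}\sum_{m\geq l}\kappa_m^2\leq c$ for all $l\geq1$. Writing the running maximum as the sum of its increments gives the familiar bound
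\begin{equation}\label{eq:carl}
 \E\sum_m\kappa_m^2w_m\leq c\,\E\sup_mw_m
\end{equation}
for nonnegative predictable $(w_m)$.

\begin{lem}\label{lem:carl}
If $\kappa$ is $c$-Carleson, then
\[
 \|\Gamma(\kappa,\alpha)\|_2^2\leq4c\|a\|_2^2,\qquad
 \|\Gamma(\kappa,\alpha)\|_2^2\leq4\sqrt c\,\|a\|_2\Big(\E\sum_m\kappa_m^2a_m^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $\Gamma_m$ be the partial sums of $\Gamma=\Gamma(\kappa,\alpha)$. By Cauchy-Schwarz and \eqref{eq:carl},
\[
 \E\Gamma^2\leq2\E\sum_m\alpha_m\kappa_m\Gamma_m\leq2\sqrt c\,\|a\|_2\|\Gamma\|_2 .
\]
This proves the first inequality. Since $\sum\alpha_m^2/a_m\leq2a$, we also have $\Gamma^2\leq2a\sum\kappa_m^2a_m$. Estimate the last sum by the first inequality, with $\kappa_ma_m$ in place of $\alpha_m$.
\end{proof}

With a gradient martingale $A$ over $\R$ we associate $\alpha_m=(\E_{m-1}|d_mA|^2)^{1/2}$, so that $\|a\|_2=\|A\|_2$. The following lemma is the place where dimension $3$ differs from dimension $2$.

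\begin{lem}\label{lem:single}
There is an absolute constant $c_0$ such that to each simple $b$ with $0\leq b\leq1$ one can assign a sequence $\kappa=\kappa(b)$ with the following properties.
\begin{enumerate}[(i)]
\item $\E_{l-1}\sum_{m\geq l}\kappa_m^2\leq c_0\Var_{l-1}(b)\leq c_0$ for all $l\geq1$.
\item If $Y$ and $A$ are gradient martingales over $\R$ and $e=Y-bA$, then
\[
 \|\tr e\|_2^2\lesssim\|e^\circ\|_2^2+R^2\|A\|_2\|\Gamma(\kappa,\alpha)\|_2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Call a quadratic form $q$ on $\R^{3\times3}$ \emph{admissible} if its Hermitian extension is nonpositive on complex matrices of rank one. Admissible forms make up a closed convex cone, and Plancherel's theorem gives $\int q(U)\leq0$ for $U\in\calV$. For $\xi\neq0$ let $P_\xi$ be the orthogonal projection of $\R^3$ onto $\xi^\perp$, and put
\begin{align*}
 \Psi(M)&=|\tr M|^2-2|M|^2=\tfrac13|\tr M|^2-2|M^\circ|^2,\\
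 \Psi_\xi(M)&=2|\tr(MP_\xi)|^2-2|MP_\xi|^2 .
\end{align*}
The forms $\Psi_\xi$ are admissible and uniformly bounded. If $|\xi|=1$, then $\tr M=\xi\cdot M\xi+\tr(MP_\xi)$ and $|M|^2=|M\xi|^2+|MP_\xi|^2$. Hence $\Psi\leq\Psi_\xi$ on complex matrices.

On each atom of $\F_{m-1}$, regard $d_mb$ as a function of $\theta_m$, with Fourier coefficients $\beta_m(\xi)$. Define
\[
 q_m=\sum_{\xi\neq0}|\beta_m(\xi)|^2\Psi_\xi,\qquad Z=\sum_mq_m,\qquad s_m^2=\E_{m-1}|d_mb|^2 .
\]
The forms $q_m$ are predictable and admissible, and $|q_m|\lesssim s_m^2$ for a fixed Euclidean norm on the space of forms. Set
\[
 \kappa_m^2=s_m^2+\E_{m-1}|d_mZ|^2 .
\]
Since $\E_{m-1}\sum_{k\geq m}s_k^2=\Var_{m-1}(b)\leq1$, we have
\[
 \E_{l-1}\sum_{m\geq l}|d_mZ|^2\leq\E_{l-1}\Big|\sum_{m\geq l}q_m\Big|^2
 \lesssim\E_{l-1}\sum_{m\geq l}s_m^2\sum_{k\geq m}s_k^2\leq\Var_{l-1}(b).
\]
This proves (i).

For (ii) write $\Gamma=\Gamma(\kappa,\alpha)$. The product rule gives $e=e'-\sum_md_mb\,d_mA$, where
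\[
 e'=\sum_m(d_mY'-d_mb\,A_{m-1}),\qquad Y'=Y-\sum_mb_{m-1}d_mA .
\]
By \eqref{eq:reg} and Lemma \ref{lem:carl}, $\|e-e'\|_2^2\leq R^2\|\Gamma\|_2^2\lesssim R^2\|A\|_2\|\Gamma\|_2$. It thus suffices to show that $\E\Psi(e')\lesssim R\|A\|_2\|\Gamma\|_2$.

As $Y'$ is a gradient martingale, the $\xi$-th Fourier coefficient of $d_mY'$ in $\theta_m$ is annihilated by right multiplication with $P_\xi$. Orthogonality of martingale differences, Plancherel's theorem and $\Psi\leq\Psi_\xi$ therefore give
\[
 \E\Psi(e')\leq\E\sum_mq_m(A_{m-1})=\sum_l\E\big[Q_l(A_l)-Q_l(A_{l-1})\big],\qquad Q_l=\sum_{m>l}q_m .
\]
On the right we may replace $Q_l$ by $\E_lQ_l=\E_{l-1}Q_l+d_lZ$. The form $\E_{l-1}Q_l$ is admissible and $\F_{l-1}$-measurable, so it contributes $\E[(\E_{l-1}Q_l)(d_lA)]\leq0$. By \eqref{eq:reg} and Doob's inequality, the forms $d_lZ$ contribute at most a constant times
\[
 \E\Big[\sup_m|A_m|\sum_l|d_lZ||d_lA|\Big]\leq2R\|A\|_2\|\Gamma\|_2 .\qedhere
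\]
\end{proof}

\subsection{The multipliers}
Fix integers $J,n\geq1$ and put $\eps=J^{-4}$. None of the estimates in this subsection depends on $n$. Let $T$ be the tree of words of length less than $n$ in the letters $+,-$. For $u:T\to[0,\infty)$ let $M_v$ be the sum of $u$ over $v$ and its descendants, with $M_v=0$ for $v\notin T$. If $M_v>0$ put
\[
 p_v=\frac{M_{v+}}{M_v},\qquad t_v=\frac{u(v)}{M_v},\qquad\beta_u(v)=p_v\big(1-t_v^{\eps/3}\big).
\]
Otherwise put $\beta_u(v)=0$.

\begin{lem}\label{lem:tree}
If $0\leq u\leq u'$, then $\sum_vu(v)|\beta_u(v)-\beta_{u'}(v)|^2\leq\eps^2\|u'\|_{\ell^1}$.
\end{lem}

\begin{proof}
We may assume that $u\neq0$ and $\|u'\|_{\ell^1}=1$. Primes refer to $u'$. Where $u(v)>0$,
\begin{equation}\label{eq:beta}
 |\beta_u(v)-\beta_{u'}(v)|\leq\frac\eps3\Big(|p_v-p_v'|\log\frac1{t_v}+\Big|\log\frac{t_v}{t_v'}\Big|\Big).
\end{equation}
Let $\mu=\|u\|_{\ell^1}$. The probability $u/\mu$ is the law of the endpoint of a walk from the root which, at $v$, stops with probability $t_v$, moves to $v+$ with probability $p_v$, and otherwise moves to $v-$. Its relative entropy with respect to $u'$ is at most $\log(1/\mu)$. The chain rule for relative entropy and Pinsker's inequality give
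\[
 2\sum_vM_v|p_v-p_v'|^2\leq\mu\log(1/\mu)\leq1 .
\]
Since $t\log^2t\leq1$ on $(0,1]$, the first term in the parentheses of \eqref{eq:beta} has norm at most $1$ in $L^2(u)$.

The second term is at most the larger of $\log(u'(v)/u(v))$ and $\log(M_v'/M_v)$. We have $\sum u\log^2(u'/u)\leq\sum u'=1$. The set $\{v:M_v'>\lambda M_v\}$ is covered by the disjoint subtrees rooted at its minimal elements, so its $u$-mass is at most $1/\lambda$. Hence
\[
 \sum_vu(v)\log^2\frac{M_v'}{M_v}\leq\int_1^\infty\frac{2\log\lambda}{\lambda^2}\,d\lambda=2 .
\]
The second term thus has norm at most $\sqrt3$, and $1+\sqrt3\leq3$.
\end{proof}

We iterate this construction $J$ times, in the manner of the mixed norms in \cite{Qiu}. Let $S=T^J$. For $x\in\ell^2(S)$, $s\in S$ and $1\leq j\leq J$ define
\[
 b_x^j(s)=\beta_u(s_j),\qquad\text{where }\ u(v)=\sum_{s'\in T^{j-1}}x(s',v,s_{j+1},\dots,s_J)^2 .
\]
Then $0\leq b_x^j\leq1$, and $b^j_{\lambda x}=b_x^j$ for $\lambda\neq0$. A \emph{$j$-block} is a subset of $S$ obtained by fixing $s_{j+1},\dots,s_J$. On a $j$-block $B$ the function $b_x^j$ depends only on $\one_Bx$, and the functions $b_x^{j+1},\dots,b_x^J$ are constant. Summing Lemma \ref{lem:tree} over the $j$-blocks gives
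\begin{equation}\label{eq:central}
 \|b_x^jx-b_h^jx\|\leq\eps\|h\|\qquad\text{whenever }|x|\leq h\text{ on }S .
\end{equation}
Part (i) of the next lemma is a form of the averaging argument of Enflo, Lindenstrauss and Pisier \cite{ELP}.

\begin{lem}\label{lem:lin}
Fix $j$ and write $\phi(x)=b_x^jx$.
\begin{enumerate}[(i)]
\item If $x_1+\dots+x_k=0$, then $\|\sum_i\phi(x_i)\|\leq11\eps\sum_i\|x_i\|$.
\item Let $h$ be a random vector in $\ell^2(S)$ with finitely many values, and let $a$ be deterministic with $0\leq a\leq h$. Then
\[
 \sum_sa(s)^2\Var\big(b_h^j(s)\big)\leq12\eps(\E\|h\|)^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) The map $\phi$ is homogeneous. By \eqref{eq:central} with $h=|x|+|y|$,
\[
 \|\phi(x+y)-\phi(x)-\phi(y)\|\leq3\eps(\|x\|+\|y\|).
\]
Assume that $\sum\|x_i\|=1$, and let $X$ take the value $x_i/\|x_i\|$ with probability $\|x_i\|$. Let $X^{(m)}$ be the mean of $2^m$ independent copies of $X$. Since $\E X=0$, we have $\E\|X^{(m)}\|\leq2^{-m/2}$. Therefore
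\[
 \|\E\phi(X^{(m+1)})-\E\phi(X^{(m)})\|\leq3\eps2^{-m/2},\qquad\E\phi(X^{(m)})\to0 .
\]
Summing over $m\geq0$ gives $\|\sum\phi(x_i)\|=\|\E\phi(X)\|\leq11\eps$.

(ii) Put $X=a(b_h^j-\E b_h^j)$. Then $\E X=0$, $|X|\leq h$, and $\E[b_h^jX]=a\Var(b_h^j)$ coordinatewise. By (i) and homogeneity, $\|\E\phi(X)\|\leq11\eps\E\|h\|$. Together with \eqref{eq:central} this gives $\|a\Var(b_h^j)\|\leq12\eps\E\|h\|$. Take the inner product with $a$.
\end{proof}

For a gradient martingale $A$ over $\ell^2(S)$, each coordinate $A(s)$ is a gradient martingale over $\R$. We denote its associated quantities by $\alpha(s)$, $a_m(s)$ and $a(s)$. The point of the next estimate is that no factor $J$ appears on the right.

\begin{lem}\label{lem:sep}
Let $h$ be a simple random vector in $\ell^2(S)$ with $h(s)\geq a(s)$ for all $s$, and let $\kappa^j(s)=\kappa(b_h^j(s))$. Then
\[
 \sum_{j=1}^J\sum_{s\in S}\big\|\Gamma(\kappa^j(s),\alpha(s))\big\|_2^2\lesssim\|h\|_2^2 .
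\]
\end{lem}

\begin{proof}
Say that $j$ is \emph{open} at $(m,s)$ if $\Var_{m-1}(b_h^j(s))>1/J$. This event belongs to $\F_{m-1}$. We split the sum over $m$ which defines $\Gamma(\kappa^j(s),\alpha(s))$ into three parts.

The first part contains the times at which $j$ is not open. Restricted to these times, $\kappa^j(s)$ is $(c_0/J)$-Carleson. To see this, apply Lemma \ref{lem:single}(i) at the first such time $m\geq l$. By Lemma \ref{lem:carl}, the total contribution of all $j$ and $s$ is at most $4c_0\|h\|_2^2$.

The second part contains the times at which $j$ is the least open index. For fixed $s$ these sets of times are disjoint as $j$ varies. Restrict $\alpha(s)$ to them and use the first inequality of Lemma \ref{lem:carl}. The total contribution is again at most $4c_0\|h\|_2^2$.

At the remaining times some $i<j$ is open. Let $\tilde\kappa^j(s)$ be the restriction of $\kappa^j(s)$ to these times. Fix $i<j$ and an $i$-block $B$. Lemma \ref{lem:lin}(ii), applied on each atom of $\F_{m-1}$ to $\one_Bh$ and $\one_Ba_m$, gives
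\[
 \sum_{s\in B}a_m(s)^2\,\one_{\{i\text{ open at }(m,s)\}}\leq12J\eps\,\big(\E_{m-1}\|\one_Bh\|\big)^2 .
\]
The random variable $b_h^j(s)$, and hence the sequence $\kappa^j(s)$, is the same for all $s\in B$. By \eqref{eq:carl} and Doob's inequality,
\[
 \sum_{s\in B}\E\sum_m\kappa_m^j(s)^2a_m(s)^2\,\one_{\{i\text{ open at }(m,s)\}}\lesssim J\eps\|\one_Bh\|_2^2 .
\]
Summing over $B$ and over $i<j$, we obtain
\[
 \sum_s\E\sum_m\tilde\kappa_m^j(s)^2a_m(s)^2\lesssim J^2\eps\|h\|_2^2=J^{-2}\|h\|_2^2 .
\]
The second inequality of Lemma \ref{lem:carl} and Cauchy-Schwarz in $s$ now yield
\[
 \sum_s\|\Gamma(\tilde\kappa^j(s),\alpha(s))\|_2^2\lesssim J^{-1}\|h\|_2^2 .
\]
Sum over $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}
Let $K\geq1$ be an integer. The parameters are chosen in the following order. Put $\eta=c_1K^{-2}$, where $c_1$ is a small absolute constant to be fixed in Step 2. Take $\ell$, and thereby $R$, from Lemma \ref{lem:discr}. Put $J=R^4K^4$ and $\eps=J^{-4}$. Finally take $n$ so large that
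\begin{equation}\label{eq:n}
 \frac1n\sum_{i=0}^{n-1}\lambda_i^2\geq\frac14,\qquad\text{where }\ \lambda_i=\Big(1-\frac1{n-i}\Big)\big(1-(n-i)^{-\eps/3}\big).
\end{equation}

\emph{Step 1: the norm.} For $h,x\in\ell^2(S)$ define elements of $\ell^2(S)^J$ by
\[
 B_hx=KJ^{-1/2}(b_h^jx)_{j=1}^J,\qquad\Phi(x)=B_xx .
\]
Then $\|\Phi(x)\|\leq K\|x\|$. Since $K\eps\leq1$, \eqref{eq:central} gives
\begin{equation}\label{eq:freeze}
 \|\Phi(x)-B_hx\|\leq\|h\|\qquad\text{whenever }|x|\leq h .
\end{equation}
Lemma \ref{lem:lin}(i) gives $\|\Phi(\sum x_i)-\sum\Phi(x_i)\|\leq22\sum\|x_i\|$. On $E_K=\ell^2(S)^J\oplus\ell^2(S)$ the homogeneous functional
\[
 \varrho(y,x)=\|y-\Phi(x)\|+\|x\|
\]
therefore satisfies $\varrho(\sum z_i)\leq23\sum\varrho(z_i)$. Hence $\|z\|_{E_K}=\inf\{\sum\varrho(z_i):z=\sum z_i\}$ is a norm, and
\begin{equation}\label{eq:norm}
 \tfrac1{23}\varrho(z)\leq\|z\|_{E_K}\leq\varrho(z),\qquad K^{-1}\|z\|\lesssim\|z\|_{E_K}\lesssim K\|z\| .
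\end{equation}

\emph{Step 2: Korn's inequality.} Let $M=(Y,A)$ be a gradient martingale over $E_K$. Lemma \ref{lem:single}(ii) with $b=0$, applied to each coordinate of $A$, shows that $\|A\|_2\lesssim\|A^\circ\|_2$. Put
\[
 h(s)=\max\{2|A(s)|,a(s)\},\qquad e=Y-B_hA,
\]
where $B_h$ acts on each matrix entry. Then $\|h\|_2\lesssim\|A\|_2$. Apply Lemma \ref{lem:single}(ii) to each coordinate $e^j(s)=Y^j(s)-b_h^j(s)KJ^{-1/2}A(s)$. By Cauchy-Schwarz and Lemma \ref{lem:sep},
\begin{align*}
 \|\tr e\|_2^2&\lesssim\|e^\circ\|_2^2+\frac{R^2K^2}J\sum_{j,s}\|A(s)\|_2\,\|\Gamma(\kappa^j(s),\alpha(s))\|_2\\
 &\lesssim\|e^\circ\|_2^2+\frac{R^2K^2}{\sqrt J}\|A\|_2^2=\|e^\circ\|_2^2+\|A\|_2^2 .
\end{align*}
The vector $\tr A$ and all entries of $A^\circ$ are dominated by $h$. Using \eqref{eq:freeze} twice, we conclude that
\begin{equation}\label{eq:kornmart}
\begin{aligned}
 \|\tr M\|_{L^2(E_K)}&\lesssim\|\tr e\|_2+\|A\|_2\lesssim\|e^\circ\|_2+\|A\|_2\\
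 &\lesssim\|M^\circ\|_{L^2(E_K)}+\|A\|_2\lesssim\|M^\circ\|_{L^2(E_K)} .
\end{aligned}
\end{equation}

Now let $v$ be a test field on $\R^3$ with values in $E_K^3$. After scaling we regard it as a function on $\T^3$. By Lemma \ref{lem:discr} and \eqref{eq:norm} there are $U$, with the law of $\nabla v$, and a gradient martingale $M$ such that
\[
 \|U-M\|_{L^2(E_K)}\lesssim K^2\eta\|U\|_{L^2(E_K)}\lesssim c_1\big(\|\tr U\|_{L^2(E_K)}+\|U^\circ\|_{L^2(E_K)}\big).
\]
If $c_1$ is small enough, this and \eqref{eq:kornmart} give $\|\tr U\|_{L^2(E_K)}\lesssim\|U^\circ\|_{L^2(E_K)}$. Thus $E_K$ satisfies $(K_{3,2})$ with a constant independent of $K$.

\emph{Step 3: the UMD constant.} Let $k=(k_1,\dots,k_J)$ range over $\{0,\dots,n-1\}^J$. Take independent signs $r_k$ and $\sigma^j(k_j,\dots,k_J)$, and abbreviate the latter to $\sigma_k^j$. Define $s(k)\in S$ by letting $s_j(k)$ be the word
\[
 \big(\sigma^j(i,k_{j+1},\dots,k_J)\big)_{0\leq i<k_j}.
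\]
Order the $r_k$ lexicographically in $(k_J,\dots,k_1)$. Insert $\sigma^j(k_j,\dots,k_J)$ after the last $r$-sign whose index ends in $(k_j,\dots,k_J)$, and before the next $r$-sign. In the resulting dyadic filtration $s(k)$ is known before $r_k$, whereas all $\sigma_k^j$ come after $r_k$.

The points $s(k)$ are distinct, so $x=n^{-J/2}\sum_kr_ke_{s(k)}$ is a unit vector. The function $u$ in the definition of $b_x^j(s(k))$ is constant on one branch of $n$ vertices and vanishes elsewhere. Hence
\[
 b_x^j(s(k))=\tfrac12\lambda_{k_j}(1+\sigma_k^j).
\]
The random vector $z=(\Phi(x),x)$ has mean zero and $\varrho(z)=1$. The sum of its martingale differences at the $\sigma$-signs is $(y,0)$, where
\[
 y^j=\tfrac12KJ^{-1/2}n^{-J/2}\sum_k\lambda_{k_j}r_k\sigma_k^je_{s(k)} .
\]
By \eqref{eq:n}, $\varrho(y,0)=\|y\|\geq K/4$. So the UMD constant of $E_K$ for $p=2$ is $\gtrsim K$.

\emph{Step 4: conclusion.} Let $E=(\bigoplus_{K\geq1}E_K)_{\ell^2}$. By Step 2 it satisfies $(K_{3,2})$, and by Step 3 it is not UMD. By \eqref{eq:norm}, the subspace on which all $x$-components vanish and the corresponding quotient are both isomorphic to $\ell^2$. The assertion on $\delta$ follows from Theorem \ref{thm:char}. \qed

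\begin{rem}
We do not decide whether $N=3$ always suffices in Theorem \ref{thm:char}(v). Nor do we decide whether continuity of $\delta$ implies UMD for Banach lattices, or when it holds for both $E$ and $E^*$.
\end{rem}

\section{Meyer's inequalities}\label{sec:meyer}

We first show that continuity of $\delta$ propagates to higher derivatives. On $\calS(E)$ the Ornstein-Uhlenbeck operator is given by $L=-\delta D$.

\begin{prop}\label{prop:higher}
Let $E$ satisfy the conditions of Theorem \ref{thm:char}, let $1<p<\infty$ and $k\geq0$. For smooth fields $u$ and for $F\in\calS(E)$,
\[
 \|\delta u\|_{k,p}\lesssim_{k,p,E}\|u\|_{k+1,p},\qquad\|LF\|_{k,p}\lesssim_{k,p,E}\|F\|_{k+2,p}.
\]
\end{prop}

\begin{proof}
By Fubini's theorem $(K_{N,2})$ passes from $E$ to $L^2(\Omega;E)$, and hence to $\g(H,E)$. We have $D\delta u=u+\delta\tilde u$, where $\tilde u$ is the field with $\g(H,E)$-valued components $\tilde u_i=Du_i$. The $\g^m$-norms are invariant under permutations of the $m$ indices, so $\|\tilde u\|_{k,p}\leq\|u\|_{k+1,p}$. The first estimate follows by induction on $k$, simultaneously for all spaces with $(K_N)$. It implies the second.
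\end{proof}

For $n\geq1$ consider the two halves of Meyer's inequalities on $\calS(E)$:
\begin{align}
 \|D^nF\|_{L^p(\Omega;\g^n(H,E))}&\lesssim\|F\|_p+\|(-L)^{n/2}F\|_p,\label{eq:A}\\
 \|(-L)^{n/2}F\|_p&\lesssim\|F\|_p+\|D^nF\|_{L^p(\Omega;\g^n(H,E))}.\label{eq:B}
\end{align}
Both hold in UMD spaces by \cite[Theorem 6.8]{Ma}. Part (i) of the next theorem follows by scaling from known characterisations of UMD; for $n=1$ see also \cite{HTV}. Part (ii) shows that the remaining case is a true exception.

\begin{thm}\label{thm:meyer}
Let $E$ be a Banach space, $1<p<\infty$ and $n\geq1$.
\begin{enumerate}[(i)]
\item If \eqref{eq:A} holds, or if $n$ is odd and \eqref{eq:B} holds, then $E$ is UMD.
\item If $n$ is even, then \eqref{eq:B} holds whenever $E$ satisfies the conditions of Theorem \ref{thm:char}. In particular it holds in the non-UMD space of Theorem \ref{thm:example}.
\end{enumerate}
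\end{thm}

\begin{proof}
Let $J_m$ be the projection onto the $m$-th Wiener chaos.

(i) For $\xi\in\Z^2\setminus\{0\}$ and $\lambda\geq1$ put $f_\lambda=\exp(i\lambda(\xi_1\g_1+\xi_2\g_2))$. The numbers $\|J_mf_\lambda\|_2^2$ form the Poisson distribution with mean $\lambda^2|\xi|^2$. Hence
\[
 \lambda^{-n}(-L)^{n/2}f_\lambda-|\xi|^nf_\lambda\to0
\]
in $L^2$ as $\lambda\to\infty$. By the scalar Meyer inequalities these functions are bounded in every $L^q$, $q<\infty$, so the convergence holds in $L^p$.

Let $\varphi$ be a $2\pi$-periodic $E$-valued trigonometric polynomial in two variables, and take $F=\lambda^{-n}\varphi(\lambda\g_1,\lambda\g_2)$. Modulo $2\pi$ the vector $(\lambda\g_1,\lambda\g_2)$ becomes uniformly distributed. In the limit \eqref{eq:A} thus implies
\[
 \|\partial_1^n\varphi\|_p\lesssim\|(-\Delta)^{n/2}\varphi\|_p
\]
on the torus. Likewise \eqref{eq:B} implies the reverse inequality for functions of the first variable alone.

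If $n$ is odd, either inequality in one variable says that the conjugate function operator is bounded on $L^p(\T;E)$. Then $E$ is UMD by \cite{Bo83}. If $n$ is even, \eqref{eq:A} shows that $\xi_1^n/|\xi|^n$ is a bounded multiplier on the mean zero functions in $L^p(\T^2;E)$. By \cite{GMS}, boundedness of a real, even, nonconstant multiplier which is homogeneous of degree zero and smooth away from the origin implies UMD.

(ii) Iterating Proposition \ref{prop:higher} gives $\|L^{n/2}F\|_p\lesssim\|F\|_{n,p}$. It remains to estimate the derivatives of order $1\leq j<n$. The Gaussian Poincar\'e inequality $\|G-\E G\|_p\lesssim_p\|DG\|_p$ holds in every Banach space \cite[Theorem 2.2]{Pi86}. Since $\E D^jF=D^jJ_jF$, it gives
\[
 \|D^jF\|_p\lesssim\|D^jJ_jF\|_p+\|D^{j+1}F\|_p .
\]
The derivative is bounded on each vector-valued chaos \cite[Theorem 5.3]{Ma}, so $\|D^jJ_jF\|_p\lesssim\|J_jF\|_p$. By Proposition \ref{prop:type}, $E$ has nontrivial type. It is therefore $K$-convex, and $J_j$ is bounded on $L^p(\Omega;E)$ \cite{Pi82}. Thus $\|D^jF\|_p\lesssim\|F\|_p+\|D^{j+1}F\|_p$, and downward induction on $j$ proves \eqref{eq:B}.
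\end{proof}

\end{document}
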